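# Newton steps can triple the boundary arcs of a second-order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermant proved that a strictly complementary boundary arc of a second-order state constraint persists under smooth perturbations of the data. We show that this fails for the linearizations of the problem itself. We consider a scalar control, control-affine dynamics in normal form and a cost quadratic in the control, near a solution with one such arc and a coercive second variation. Starting from the solution for a nearby constraint level, $k$ steps of the Lagrange–Newton (SQP) method produce at most $3^k$ boundary arcs. For an open set of problems with three states this bound is attained for every $k$, although the iterates converge quadratically. Along a homotopy of such solutions, followed with $N$ steps and one linearization per step, explicit sign conditions give more than $3^{N-2}$ boundary arcs for large $N$, while the error is $O(N^{-2})$.

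## 1 Introduction

Indirect methods for state-constrained optimal control need the structure of the trajectory, that is, its list of boundary arcs and touch points. It is therefore important to know which perturbations preserve this structure. Boundary arcs satisfying uniform strict complementarity are stable under smooth perturbations of the data. This is due to Bonnans and Hermant [3] for first-order constraints and to Hermant [7, Th. 3.1] for second-order ones; see also [2, 10]. The homotopy algorithm of [7] rests on that theorem.

Some smoothness is needed. Remark 3.2 of [7] points to an example of Malanowski [9], with a first-order constraint and a perturbation that is small in $L^2$ but not in $W^{1,\infty}$. This leaves open the case of the linear-quadratic subproblems of the Lagrange–Newton method. In finite dimension, under strict complementarity, linear independence and the second-order sufficient condition, these subproblems have the same active set as the nearby solution (Robinson [12]). The method was studied in function space for state constraints by Machielsen [8] and by Alt and Malanowski [1]. Path following with a fixed number of linearizations per step is analyzed in [5, 6]. To our knowledge, the number of arcs of the iterates has not been estimated, from above or from below.

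We prove three results for problems of the form (1) below, under assumptions (A0)–(A3).

- As long as the iterates stay close to the exact solutions, the $k$-th iterate issued from an exact solution has at most $3^k$ boundary arcs (Theorem 3.1).
- Suppose that the natural homotopy of [7] is followed with $N$ Newton steps, $N$ large. If the entry point moves backward and two sign conditions hold, the last iterate has more than $3^{N-2}$ boundary arcs, whereas the exact solutions have one (Theorem 5.1). Refining the homotopy improves the accuracy and makes the structure exponentially worse.
- Iterating to convergence does not help. For an open set of problems, the warm-started method converges quadratically and its $k$-th iterate has exactly $3^k$ boundary arcs (Theorem 6.1).

The mechanism is as follows. At the junction points of a second-order constraint the control has corners. They enter the coefficients of the next subproblem, where each acts as a point force. If the force has the wrong sign, it lifts the trajectory off the constraint on a short interval. The old corner survives, and the two ends of the interval are new corners.

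This differs from the chattering of exact solutions at third-order constraints [11], and from the oscillations caused by a mesh near junction points [4]. Our starting point is the fourth-order relation (40) of [7], and Lemma 3.3 is an integrated form of the argument used there to exclude interior arcs.

Section 2 contains the assumptions and the results taken from [7]. Section 3 analyzes one Newton step and gives the upper bound. The splitting of corners is proved in section 4. It is applied to the homotopy in section 5 and to the example in section 6. Section 7 discusses the scope of the results.

## 2 Preliminaries

Let $n\ge2$, $y=(x,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and $u\in\mathbb R$. For a level $\mu\in\mathbb R$, problem $(\mathcal P^\mu)$ is
$$
\begin{aligned}
&\min \int_0^T \ell(u,y)\,dt+\phi(y(T)),\qquad \ell=\tfrac12 r(y)u^2+s(y)u+L(y),\\
&\dot x=v,\quad \dot v=a(y)+b(y)u,\quad \dot w=F(y)+G(y)u,\quad y(0)=y^0,\\
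&x(t)\ge\mu\ \text{ on }[0,T].
\end{aligned}\tag{1}
$$
The constraint is of second order where $b\neq0$. Increasing $\mu$ is the natural homotopy of [7, section 7]. We always assume:

**(A0)** The data $(r,s,L,a,b,F,G,\phi)$ are of class $C^4$.

**Notation.** Subscripts on the data denote derivatives, $[\cdot]$ denotes a jump, and $\gamma:=b^2/r$. The contact set is $\{t: x(t)=\mu\}$. Its components of positive length are boundary arcs, and its isolated points are touch points. We write $t_{en}$ and $t_{ex}$ for the first and last contact times. A *gap* is a component of $\{x>\mu\}$ contained in $(t_{en},t_{ex})$.

**Optimality conditions.** The costate has components $p=(p_x,p_v,p_w)$. Set $q=(p_v,p_w)$, $z=(u,y,q)$ and
$$K(z):=\ell(u,y)+p_v(a+bu)+p_w\cdot(F+Gu).$$
We call $z$ a stationary point if, for some $p_x$ and $\eta$ of bounded variation,
$$\dot x=v,\qquad(\dot v,\dot w)=K_q,\qquad y(0)=y^0,\qquad K_u=0,\tag{2}$$
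$$dp_x=d\eta-K_x\,dt,\quad \dot p_v=-p_x-K_v,\quad \dot p_w=-K_w,\quad p(T)=\phi_y(y(T)),\tag{3}$$
$$x\ge\mu,\qquad d\eta\ge0,\qquad \textstyle\int(x-\mu)\,d\eta=0.\tag{4}$$

**Assumptions.** A stationary point is *regular* if the following hold.

**(A1)** $r>0$ and $b>0$ along the trajectory.

**(A2)** The contact set is one boundary arc $[\tau_{en},\tau_{ex}]\subset(0,T)$, and $\dot\eta\ge\beta>0$ in its interior.

**(A3)** There is $\alpha>0$ such that, for all $u'\in L^2$ with linearized state $y'$, $y'(0)=0$,
$$\int_0^T D^2_{(u,y)}K(z)(u',y')^2\,dt+\phi_{yy}(y(T))\,y'(T)^2\ge\alpha\|u'\|_2^2 .$$

A regular stationary point is a strict local solution. It is piecewise $C^2$, and $\eta$ has positive jumps at $\tau_{en}$ and $\tau_{ex}$ [7, Lemmas 2.1 and 2.3]. We use the following case of [7, Th. 3.1, Th. 5.1, Lemmas 6.6 and 6.7]. The global Lipschitz condition on the dynamics required there is obtained by truncation far from the trajectory.

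**Proposition 2.1** ([7]). *Take as parameters the level $\mu$, a linear term added to $\phi$, and an additive perturbation of the data in the space $C_b^4$ of functions with bounded continuous derivatives up to order four. Near a regular stationary point, the perturbed problem has a locally unique stationary point. It is regular, and its shooting parameters (initial costate, junction times, jump parameters) are $C^1$ functions of the parameters.*

Thus, on each of the three arcs, $z$ is a $C^1$ function of time and of the parameters. Since $z$ and $\dot y$ are continuous at the junctions, $z$ is Lipschitz in $L^\infty$ with respect to the parameters, and $y$ is jointly $C^1$ on all of $[0,T]$. A *regular path* is a family $z^\mu$ of regular stationary points of $(\mathcal P^\mu)$, continuous in $L^\infty$, with $\mu$ in a compact interval.

**Newton steps.** Given $z^-$, set $\Delta z=z-z^-$. We call $z$ a *successor of $z^-$ at level $\mu$* if it solves (2)–(4) with $\nabla K(z)$ replaced by
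$$\nabla K(z^-)+\nabla^2K(z^-)\Delta z,$$
and with $\phi_y$ linearized in the same way. This is the optimality system of the usual SQP subproblem. A superscript $-$ on a function means evaluation at $z^-$. In particular,
$$0=r^-u+b^-p_v+G^-\!\cdot p_w+s^-+K_{uy}^-\Delta y,\tag{5}$$
$$\ddot x=a^-+b^-u+(a_y^-+b_y^-u^-)\Delta y.\tag{6}$$

**Corners.** Let $\mathcal Z_M$ be the set of Lipschitz functions $z$ such that $y$ and $p_w$ are in $W^{2,\infty}$, $u$ and $p_v$ are piecewise $W^{2,\infty}$ with finitely many pieces, and $|\dot z|,|\ddot z|\le M$ a.e. For $z\in\mathcal Z_M$ set
$$\nu(t):=-[\dot p_v(t)],\qquad \omega(t):=|[\dot u(t)]|+|\nu(t)|\le4M .$$
For a stationary point or a successor, $\nu=[\eta]$. A *corner* is a time where the *weight* $\omega$ is positive. For a set $X$, $\omega(X)$ is the sum of the weights in $X$.

## 3 Structure of a Newton step

The main result of this section is the following upper bound.

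**Theorem 3.1.** *Let $z^\mu$ be a regular path. For all large $M$ there is $\varepsilon>0$ with the following property. Let $z_0\in\mathcal Z_M$ have $m$ corners. Let $z_{k+1}$ be a successor of $z_k$ at level $\mu_{k+1}$, and assume that $\|z_k-z^{\mu_{k+1}}\|_\infty\le\varepsilon$ at each step. Then for $k\ge1$ the contact set of $z_k$ has at most $(m+1)3^{k-1}$ components. If $r$ and $b$ are constant, it is a single boundary arc.*

A regular stationary point has two corners, so for such a starting point the bound is $3^k$.

We first fix the setting used in sections 3 and 4. Let $\hat z$ be a regular stationary point of $(\mathcal P^\mu)$, possibly with a linear term added to $\phi$. It ranges over a compact family, continuous in these parameters. Given $z^-\in\mathcal Z_M$, the defect of $\hat z$ in the linearized system is
$$
\begin{aligned}
\varrho:={}&\|\nabla K(z^-)+\nabla^2K(z^-)(\hat z-z^-)-\nabla K(\hat z)\|_\infty\\
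&+|\phi_y^-+\phi_{yy}^-(\hat y-y^-)(T)-\hat p(T)| .
\end{aligned}
$$
We assume $\|z^--\hat z\|_\infty+\varrho\le\varepsilon$ with $\varepsilon$ small, and write $o(1)$ for quantities tending uniformly to zero with $\varepsilon$.

The positive constants $c,C$ depend only on:

- $M$ and $T$;
- upper bounds for $\hat z$, its multipliers, and the $C^4$ norms of the data near $\hat y$;
- lower bounds for $r,b,\alpha,\beta$, the two jumps of $\hat\eta$, and the lengths of the three arcs.

The threshold for $\varepsilon$ may depend on the family as well.

**Lemma 3.2.** *There is a unique successor $z$ of $z^-$ at level $\mu$. The difference $e=z-\hat z$ satisfies*
$$\|e_u\|_2+\|e_{p_v}\|_2+\|e_y\|_\infty+\|e_{p_w}\|_\infty\le C\varrho.\tag{7}$$
*Moreover $\|e\|_\infty$, $t_{en}-\hat\tau_{en}$ and $t_{ex}-\hat\tau_{ex}$ are $o(1)$, $\|\dot z\|_\infty\le C$, and $p_x$ is bounded independently of $M$.*

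*Proof.* By (A3) the subproblem is strongly convex for small $\varepsilon$. It is strictly feasible, since $x(0)>\mu$ and (6) allows any choice of $\ddot x$. So it has a unique solution, and multipliers exist. Relation (5) and the equation for $p_w$ determine $q$.

Subtract the linearized system, written for $\hat z$ with its defect, from the one for $z$. By (5) and Gronwall's lemma, the left side of (7) is at most $C(\|e_u\|_2+\varrho)$. Integrating $d(e_p\cdot e_y)$ and using coercivity gives
$$c\|e_u\|_2^2\le\int e_x\,d(\eta-\hat\eta)+C\varrho(\|e_u\|_2+\varrho).$$
The integral is nonpositive by (4), and (7) follows.

In particular, the contact set lies within $o(1)$ of $[\hat\tau_{en},\hat\tau_{ex}]$. For $\zeta\in C_c^\infty(0,T)$, the costate equations and (7) give
$$\int\zeta\,d(\eta-\hat\eta)=-\int\ddot\zeta\,e_{p_v}\,dt+o(1)=o(1).$$
This bounds the mass of $d\eta$, and hence $p_x$. With (A2) it also gives the convergence of $t_{en}$ and $t_{ex}$.

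Now $\dot p_v$ is bounded in $L^2$, so $\|e_{p_v}\|_\infty=o(1)$ by interpolation, and $\|e_u\|_\infty=o(1)$ by (5). The differential equations then bound $\dot y$ and $\dot q$, and (5) bounds $\dot u$. ∎

**The fourth derivative.** The differential equations also bound $y$ and $p_w$ in $W^{2,\infty}$. Hence $\|\Delta\dot y\|_\infty=o(1)$ by interpolation.

Call *smooth piece* an open interval without corners of $z^-$ on which either $x>\mu$ or $x\equiv\mu$. On a smooth piece, $z$ is $W^{2,\infty}$ and $|\ddot z|\le C$. In the first case this follows from the costate equations with $d\eta=0$, and then from (5). In the second case (6) gives $u$, and (5) gives $p_v$.

The successor solves the differential equations and the control equation in (2)–(3) with $\nabla K(z)+\rho$ in place of $\nabla K(z)$, where
$$\rho=-\int_0^1(1-\sigma)\nabla^3K(z^-+\sigma\Delta z)(\Delta z,\Delta z)\,d\sigma .$$
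Thus $\rho$ and $\dot\rho$ are $o(1)$. The functions $K_u$ and $K_q$ are $C^4$ and affine in $(u,q)$. Every term of the components $\rho_u,\rho_q$ is therefore bilinear in $(\Delta y,\Delta z)$, with a coefficient that is $C^2$ in $(z^-,z)$. Since $\Delta z$ and $\Delta\dot y$ are $o(1)$, Leibniz's rule gives $\ddot\rho_u,\ddot\rho_q=o(1)$ on smooth pieces.

Set $\xi=(y,q)$ and solve the control equation for $u$. We get
$$u=U(\xi)+\rho_1,\qquad \ddot x=\Phi(\xi)+\rho_2,\qquad \dot\xi=V(\xi)-p_x\mathbf e+\rho_3 .$$
Here $U,\Phi,V$ depend only on the data, $\mathbf e$ is the unit vector of the $p_v$ axis, and $\partial\Phi/\partial p_v=-\gamma$. On smooth pieces, $\rho_1,\rho_2$ are $o(1)$ with two derivatives, and $\rho_3$ with one. Differentiating, $J:=x^{(3)}$ satisfies
$$J=(D\Phi\,V)(\xi)+\gamma(y)p_x+o(1).\tag{8}$$
Differentiate once more, use $\dot p_x=\dot\eta-K_x+o(1)$, and eliminate $p_x$ by (8). This gives, on smooth pieces,
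$$\dot J=\gamma(y)\dot\eta+\Lambda(\xi)+\Theta(\xi)J+o(1),\tag{9}$$
with continuous functions $\Lambda,\Theta$ depending only on the data. Without the error term, this is relation (40) of [7].

Applied to $\hat z$, (9) gives $\Lambda(\hat\xi)\le-c$ on the boundary arc. Hence $\Lambda(\xi)\le-c$ on $[t_{en},t_{ex}]$.

**Jump relations.** Set
$$R:=-\frac{r_y^-\Delta y}{r^-},\qquad S:=\frac{b_y^-\Delta y}{b^-}.$$
Differentiate (5) and (6), and take jumps at a time separating two smooth pieces. We obtain
$$[\dot u]=\frac{b^-}{r^-}\nu+R[\dot u^-]+\frac{b^-}{r^-}S\nu^-,\tag{10}$$
$$[J]=\gamma^-\nu+j,\qquad j:=b^-(R+S)[\dot u^-]+\gamma^-S\nu^-.\tag{11}$$
The *force* $j$ vanishes outside the corners of $z^-$, and $|j|\le C|\Delta y|\,\omega^-$. We write $|j|(X)=\sum_{t\in X}|j(t)|$ and $\|j\|=|j|([0,T])$.

On a gap $\Gamma$, let $E=\exp(-\int\Theta(\xi)\,dt)$, so that $c\le E\le C$. By (9) and (11),
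$$d(EJ)=-\lambda(t)\,dt+\sum_{t\in\Gamma}E(t)j(t)\delta_t,\qquad c\le\lambda\le C.\tag{12}$$

**Lemma 3.3.** *Every gap $\Gamma$ of $z$ satisfies*
$$|\Gamma|\le C\sum_{t\in\Gamma}\max(j(t),0),\qquad \sup_\Gamma|J|\le C|j|(\Gamma),\qquad \sup_\Gamma|\ddot x|\le C|j|(\Gamma)^2.\tag{13}$$
*If $M$ is large enough, then $z\in\mathcal Z_M$. Each corner of $z$ is a corner of $z^-$, an endpoint of a gap, $t_{en}$ or $t_{ex}$. Finally, let $X$ contain neither $t_{en}$ nor $t_{ex}$, and let $X^*$ be the union of $X$ and of the gaps whose closure meets $X$. Then*
$$\omega(X)\le C\|\Delta y\|_\infty\,\omega^-(X^*).\tag{14}$$

*Proof.* Let $(t_1,t_2)\subset\Gamma$ have length $l$. Let $W$ solve $(E\dot W)^{\textstyle\cdot}=-1$ with $W(t_1)=W(t_2)=0$. Then $E\dot W=t_0-t$ for some $t_0\in(t_1,t_2)$. Moreover $0\le W\le Cl^2$ and $\int W=\int E\dot W^2\ge cl^3$. Two integrations by parts give
$$\int_{(t_1,t_2)} W\,d(EJ)=(t_2-t_0)\ddot x(t_2)+(t_0-t_1)\ddot x(t_1)-\dot x(t_2)+\dot x(t_1).\tag{15}$$

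Take $(t_1,t_2)=\Gamma$. Its endpoints are minima of the $C^2$ function $x$, so the right side is nonnegative. With (12), this is the first inequality of (13).

The variation of $EJ$ on $\Gamma$ is then at most $C|j|(\Gamma)$. By Rolle's theorem $\ddot x$ has two zeros in $\Gamma$, and $J$ has mean zero between them. The other two inequalities follow.

In particular each gap contains a corner of $z^-$. So finitely many smooth pieces cover $[0,T]$ up to their endpoints, and the corners of $z$ are as stated. On each piece, $\dot\eta$ is $0$ or $-\Lambda/\gamma+o(1)$. The formulas for $u$ and $\dot\xi$ then bound $\dot z$ and $\ddot z$ by $M_0+o(1)$, with $M_0$ independent of $M$. Thus $z\in\mathcal Z_M$ if $M\ge M_0+1$.

Outside the contact set, $\nu=0$. At a contact time other than $t_{en},t_{ex}$, (11) gives $\gamma^-\nu\le|J(t+)|+|J(t-)|+|j(t)|$. Here $J$ vanishes on boundary arcs and obeys (13) on gaps. Summing over $X$ and using (10) yields (14). ∎

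*Proof of Theorem 3.1.* Take $\hat z=z^{\mu_{k+1}}$, so that $\varrho\le C\varepsilon^2$. By Lemma 3.3, all iterates lie in $\mathcal Z_M$. If $z_k$ has $m_k$ corners, then $z_{k+1}$ has at most $m_k$ gaps, and $m_{k+1}\le3m_k+2$. So its contact set has at most $m_k+1\le3^k(m+1)$ components. If $r$ and $b$ are constant, then $j=0$ and there is no gap. ∎

For the lower bounds we need to locate the extreme contact times.

**Lemma 3.4.** *We have*
$$\|z-\hat z\|_\infty+|t_{en}-\hat\tau_{en}|+|t_{ex}-\hat\tau_{ex}|\le C(\varrho+\|j\|^2).$$
*Moreover $J(t_{en}-)=\hat J(\hat\tau_{en}-)+o(1)\le-c$ and $J(t_{ex}+)=\hat J(\hat\tau_{ex}+)+o(1)\ge c$.*

*Proof.* Set $\varrho_1=\varrho+\|j\|^2$. By (5)–(7), each of $|e_u|,|e_{p_v}|,|\ddot e_x|$ is bounded pointwise by $C$ times any other, plus $C\varrho$. By (13), $|\ddot x|\le C\varrho_1$ on $[t_{en},t_{ex}]$. This proves the estimate of $e$ on the intersection of that interval with the boundary arc of $\hat z$.

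Let $t'\le t''$ be the times $t_{en},\hat\tau_{en}$ in increasing order. On $[0,t')$ both measures vanish. By (7) and the costate equations, $e_{p_x}$ is constant there up to $O(\varrho)$, and $e_{p_v}$ is affine, with the opposite constant as slope, up to $O(\varrho)$. The $L^2$ bound on $e_{p_v}$ then shows that both are $O(\varrho)$ on $[0,t')$.

Each of $p_x,\hat p_x$ is Lipschitz before its own first contact time, and $t''-t'=o(1)$. So (8) gives the claim on $J(t_{en}-)$, since $\hat J(\hat\tau_{en}-)=-\gamma\hat\nu(\hat\tau_{en})$.

For the same reason, the trajectory which enters at $t''$ has third derivative at most $-c$ on $(t',t'')$. Its second derivative is $O(\varrho_1)$ at $t''$. It is also $O(\varrho_1)$ at $t'$, by comparison with the other trajectory. Hence $t''-t'\le C\varrho_1$, and both second derivatives are $O(\varrho_1)$ on $[t',t'']$. The exit is treated in the same way. ∎

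## 4 Instability of boundary arcs

We now show that isolated corners of a suitable sign reproduce. Fix $\chi\in(0,1]$. Call a corner *convex* if, with $r$ and $b$ evaluated at the state of the same iterate,
$$[\dot u]>0,\qquad 0\le b\nu\le(1+\chi)\,r[\dot u].$$
Both corners of a regular stationary point are convex. By (10), for small $\varepsilon$, so is any corner of $z$ with $\nu>0$ that is not a corner of $z^-$.

Given an interval $I$ and a corner $t\in I$ of $z^-$, let $d^-(t)$ be its distance to the endpoints of $I$ and to the other corners of $z^-$ in $I$. Define $d(t)$ likewise for $z$.

**Proposition 4.1.** *There are $\theta,C>0$, which may also depend on $\chi$, such that the following holds for small $\varepsilon$. Let $I$ be a compact interval whose endpoints are contact times of $z$. Assume that each of the $m$ corners of $z^-$ in $I$ is convex and satisfies*
$$R>0,\qquad R+(2+2\chi)S>0,\qquad |j|\le\theta d^-.\tag{16}$$
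*Then $z$ has exactly $m$ gaps in $I$, one around each of these corners. Their closures are disjoint and interior to $I$. Moreover $z$ has exactly $3m$ corners in the interior of $I$. They are convex and satisfy $\omega\le Cd$.*

*Proof.* At a corner of $z^-$, set $\sigma=b^-\nu^-/(r^-[\dot u^-])\in[0,1+\chi]$. Then
$$j=b^-\big(R+(1+\sigma)S\big)[\dot u^-].$$
By (16), distinguishing $S\ge0$ and $S<0$,
$$0<R+\sigma S\le\frac4\chi\big(R+(1+\sigma)S\big).\tag{17}$$
In particular $j>0$.

If a gap $\Gamma\subset I$ contained two or more corners of $z^-$, their values of $d^-$ would sum to at most $2|\Gamma|$. Then (13) would give $|\Gamma|\le2C\theta|\Gamma|$, which is false for small $\theta$. So each gap contains exactly one corner $t$, and $|\Gamma|\le C\theta d^-(t)\le d^-(t)/4$.

The closures of the gaps are therefore disjoint and interior to $I$, and they contain no other corner of $z^-$. A corner outside the gaps would be interior to a boundary arc. There (11) gives $0=[J]\ge j>0$, a contradiction. This proves the assertions on the gaps.

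Let $\Gamma=(t_1,t_2)$ be the gap around $t$. It lies between two boundary arcs, so $\ddot x$ vanishes at $t_1$ and $t_2$. It also has two zeros inside. Hence $J$ changes sign at least three times. By (12), $EJ$ decreases strictly on $(t_1,t)$ and on $(t,t_2)$, so it passes from positive to negative values on each.

With $l_1=t-t_1$ and $l_2=t_2-t$, it follows that $|J|\le Cl_i$ on the respective intervals, and
$$J(t_1+)>0>J(t_2-).$$
By (11) and (10), $t_1$ and $t_2$ are convex corners of weight at most $C|\Gamma|$. At $t$ we have $\nu=0$ and $[\dot u]=(R+\sigma S)[\dot u^-]$. By (17), $t$ is a convex corner of weight at most $Cj=C[J]\le C|\Gamma|$.

Integrating from $t_1$ gives $|\ddot x(t)|\le Cl_1^2$ and $|\dot x(t)|\le Cl_1^3$. Identity (15) on $(t,t_2)$ then yields $l_2^3\le C(l_2l_1^2+l_1^3)$. So $l_2\le Cl_1$, and symmetrically $l_1\le Cl_2$. The other gaps and the endpoints of $I$ are at distance at least $d^-(t)/2\ge|\Gamma|$ from $\Gamma$. Hence $d\ge c|\Gamma|$ at the three corners. ∎

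## 5 Application to homotopy methods

Let $z^\mu$, $\mu\in[\mu_0,\mu_f]$, be a regular path, with $\mu_0<\mu_f$. Set $h=(\mu_f-\mu_0)/N$ and $\mu_k=\mu_0+kh$. Start from $z_0=z^{\mu_0}$, and let $z_{k+1}$ be the successor of $z_k$ at level $\mu_{k+1}$.

With $t_*:=\tau_{en}(\mu_0)$, we consider two conditions on the exact path.

**(H1)** $\tau_{en}'(\mu_0)<0$, and $\tau_{en}(\mu)<t_*<\tau_{ex}(\mu)$ for all $\mu\in(\mu_0,\mu_f]$.

**(H2)** For all $\mu\in[\mu_0,\mu_f]$,
$$\frac{d}{d\mu}r(y^\mu(t_*))<0<\frac{d}{d\mu}\gamma(y^\mu(t_*)).$$

On a short enough interval, these reduce to three strict inequalities at $\mu_0$. If $n=2$ and (H1) holds, then $y^\mu(t_*)=(\mu,0)$, and (H2) reads $r_x<0<\gamma_x$ on the constraint.

**Theorem 5.1.** *For all large $N$ the iterates are uniquely defined, and:*

*(i) $\|z_k-z^{\mu_k}\|_\infty\le Ch^2$, and the contact set of $z_k$ has at most $3^k$ components.*

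*(ii) Under (H1)–(H2), $z_k$ has at least $3^{k-2}+1$ boundary arcs for $2\le k\le N$.*

*(iii) Assume instead that $b$ is constant and that, for all $\mu$, $\tau_{en}'<0<\tau_{ex}'$ and $\partial_\mu\, r(y^\mu(t))>0$ at both junction points. Then the contact set of every $z_k$ is a single boundary arc.*

*Proof.* (i) Assume inductively that $z_k\in\mathcal Z_M$, that $\|z_k-z^{\mu_k}\|_\infty\le h$, and that its total weight is at most $9M$. With $\hat z=z^{\mu_{k+1}}$ we have $\varrho\le Ch^2$, $\|\Delta y\|_\infty\le Ch$ and $\|j\|\le Ch$.

Lemma 3.4 gives an error $O(h^2)$ for $z_{k+1}$ and for its extreme contact times $t_{en}^{k+1},t_{ex}^{k+1}$. Let $\omega_k^\circ$ denote the weights of $z_k$ with its two extreme contact times omitted. By (14),
$$\omega^\circ_{k+1}([0,T])\le Ch .\tag{18}$$
This closes the induction, and Theorem 3.1 applies. We also obtain, uniformly in $k$ and $t$,
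$$\Delta y(t)=h\,\partial_\mu y^{\mu_k}(t)+o(h).\tag{19}$$

(ii) The entry point of each iterate opens a gap of length of order $h$ in the next one. Such gaps may absorb older corners. We show that the right end of the first of these gaps, and all its descendants, escape.

*Step 1: the gap opened by an entry point.* Set $D=-\tau_{en}'(\mu_0)>0$. We claim that there is $B>0$ such that, for each fixed $k$ and $h\to0$, the time $t:=t_{en}^k$ lies in a gap of $z_{k+1}$ with right end
$$t_*+(B-kD)h+o(h).\tag{20}$$

By (i), $t=t_*-kDh+o(h)$ and $t-t_{en}^{k+1}=Dh+o(h)$. Let $\nu_*>0$ be the jump of $\eta^{\mu_0}$ at $t_*$. By Lemma 3.4, (13), (10) and (11), the corner $t$ of $z_k$ has $\nu=\nu_*+o(1)$ and $[\dot u]=(b/r)\nu_*+o(1)$. Since $\gamma^-(R+2S)=\gamma_y^-\Delta y$, its force is
$$j(t)=(j_*+o(1))h,\qquad j_*:=\nu_*\frac{d}{d\mu}\gamma(y^\mu(t_*))\Big|_{\mu_0}>0 .$$

By (18), the forces of the corners other than $t_{en}^k,t_{ex}^k$ have absolute values summing to $O(h^2)$. On gaps containing only such corners, $J=O(h^2)$ and $\ddot x=O(h^4)$. All gaps have length $O(h)$, so the exit plays no role near $t$. If $t$ were a contact time, we would get $j(t)\le[J(t)]=O(h^2)$, which is false.

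So $t$ lies in a gap $(t_1,t_2)$. Along a subsequence, $(t-t_1)/h\to A\in[0,D]$ and $(t_2-t)/h\to B\ge0$. At $t_2$ we have $\ddot x=O(h^4)$, and $J(t_2-)\le O(h^2)$ by (11). If $A<D$, then $t_1\ne t_{en}^{k+1}$, and likewise $\ddot x(t_1)=O(h^4)$ and $J(t_1+)\ge-O(h^2)$. In that case (12) gives $j(t)\le C(t_2-t_1)+O(h^2)$. So $A+B>0$ in all cases.

On the gap, $\dot J=-\lambda_*+o(1)$ a.e., where $\lambda_*=-\Lambda(\xi^{\mu_0}(t_*))>0$. Integration by parts gives
$$\int(\tau-t_1)^2(t_2-\tau)\,dJ(\tau)=(t_2-t_1)^2\ddot x(t_2),$$
$$\int(\tau-t_1)(t_2-\tau)^2\,dJ(\tau)=(t_2-t_1)^2\ddot x(t_1)\ge0 .$$
Divide by $h^4$ and set $l=3j_*/(4\lambda_*)$. In the limit,
$$(A+B)^4=16\,lA^2B,\qquad B\ge A>0,\qquad B=A\ \text{ if }A<D .$$

Since $(A+B)^4\ge16A^2B^2$, we have $B\le l$, with equality exactly when $A=B$. If $l<D$, it follows that $A=B=l$. If $l\ge D$, it follows that $A=D$, and $B\ge D$ is determined because $(D+B)^4/B$ increases for $B\geq D$. Thus $B$ depends neither on the subsequence nor on $k$, and (20) follows.

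*Step 2: a protected interval.* Let $t_s$ be the right end of the gap of $z_1$ around $t_*$. Set
$$\vartheta=\tfrac14\min(B,D),\qquad I=[t_s-\vartheta h,\ t_s+\vartheta h].$$
Call a gap of $z_{k+1}$ *large* if it contains $t_{en}^k$ or $t_{ex}^k$, and *small* otherwise. Let $X_k$ consist of these two times and the closures of the large gaps. We claim that
$$\operatorname{dist}(X_k,I)\ge\vartheta h\qquad(1\le k<N).\tag{21}$$

By (H1), the exit part of $X_k$ stays at a fixed positive distance from $t_*$. Also $\tau_{en}(\mu_k)\le t_*-ckh$. Since gaps have length $O(h)$, the entry part lies to the left of $t_*$ for $k\ge k_0$, with $k_0$ independent of $h$. For $1\le k<k_0$, use (20). This proves (21).

Let $\tau$ be an endpoint of $I$. We show by induction that, for some $C_1$ independent of $h$ and of $k\ge1$,
$$\omega_k^\circ(Y)\le C_1|Y|\quad\text{for every closed interval }Y\ni\tau.\tag{22}$$
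The corners of $z_1$ are at distance at least $\vartheta h$ from $\tau$, so (18) gives the case $k=1$.

Assume (22) for $k$. Each small gap $\Gamma$ of $z_{k+1}$ satisfies
$$|\Gamma|\le Ch\,\omega_k^\circ(\Gamma).\tag{23}$$
Let $Y'$ be the union of $Y$ and of those closures of small gaps that meet $Y$. By (22) and (23), $|Y'|\le|Y|+ChC_1|Y'|$. So $|Y'|\le2|Y|$ for small $h$.

If $Y$ meets $X_k$, then $|Y|\ge\vartheta h$ by (21). Apply (18) to $Y\cap X_k$ and (14) to the rest of $Y$:
$$\omega_{k+1}^\circ(Y)\le\frac C\vartheta|Y|+Ch\,\omega_k^\circ(Y')\le\Big(\frac C\vartheta+2ChC_1\Big)|Y| .$$
This proves (22) for $C_1\ge2C/\vartheta$ and small $h$.

By (22), $\tau$ is never a corner. By (21)–(23), it lies in the closure of no gap of $z_{k+1}$ for $k\ge1$. It lies between the extreme contact times by (H1) and (i). Hence the endpoints of $I$ are contact times of $z_2,\dots,z_N$.

*Step 3: splitting.* The only possible corner of $z_1$ in $I$ is $t_s$. It is followed by a boundary arc, so $x-\mu_1$, $\dot x$ and $\ddot x$ vanish there. If $J(t_s-)\ge0$, then (12) would give $J>0$, and hence $x<\mu_1$, just before $t_s$. So $J(t_s-)<0$, and $t_s$ is a convex corner. By (18) it satisfies $\omega\le Cd$.

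By (H2) and (19), there is a fixed $\chi$ for which the first two inequalities of (16) hold on $I$ at all steps. If $\omega^-\le Cd^-$, then $|j|\le Chd^-$, and the third holds for small $h$. Proposition 4.1 therefore applies inductively. For $k\ge2$, $z_k$ has $3^{k-1}$ corners and $3^{k-2}$ gaps in $I$. These gaps separate $3^{k-2}+1$ boundary arcs.

(iii) Assume that the contact set of $z_k$ is one boundary arc containing all its corners, and that $\dot u_k$ jumps only at its two ends, upward. Here $S=0$, so $j=bR[\dot u_k]\le0$ by (19). By (13), $z_{k+1}$ has no gap.

By (i), its boundary arc contains that of $z_k$ in its interior. Since $[\dot u]=[J]/b$ by (6), Lemma 3.4 shows that $z_{k+1}$ has the same properties. ∎

## 6 An example attaining the upper bound

Let $n=3$ and consider
$$
\begin{aligned}
&\min\int_0^3\tfrac12\big(1+\kappa\sin(w-2x)\big)u^2\,dt+e^{w(3)}-\tfrac12v(3),\\
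&\dot x=v,\quad\dot v=u,\quad\dot w=x,\qquad y(0)=\big(\tfrac1{72},\,0,\,-\tfrac7{180}\big),\qquad x\ge\mu .
\end{aligned}\tag{24}
$$

**Theorem 6.1.** *Let $\kappa>0$ be small enough. Take any problem (1), with the same horizon and initial state, whose data differ from those of (24) by less than $\kappa^2$ in $C^4_b$. For all $\mu_0<0$ close enough to $0$, it has a regular path $z^\mu$ on $[\mu_0,0]$ which satisfies (H1)–(H2).*

*Let $z_0=z^{\mu_0}$, and let $z_{k+1}$ be the successor of $z_k$ at level $0$. Then $z_k$ converges Q-quadratically in $L^\infty$ to $\bar z:=z^\mu|_{\mu=0}$. For every $k$, it has exactly $3^k$ boundary arcs and no touch point.*

*Proof.* *Step 1: exact solutions.* Subtract $\pi w(3)$ from the cost, with $\pi$ a small parameter. First take (24) with $\kappa=0$. Then $p_w$ is the constant $\lambda=e^{w(3)}-\pi$, and the optimality system reads
$$x^{(4)}=\dot\eta-\lambda,\qquad\ddot x(3)=\tfrac12,\qquad x^{(3)}(3)=0 .$$
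Its solution has $\tau_{en}=((1-72\mu)/\lambda)^{1/4}$, $\tau_{ex}=3-\lambda^{-1/2}$ and
$$
x-\mu=\begin{cases}
\lambda\big(\tau_{en}(\tau_{en}-t)^3/18-(\tau_{en}-t)^4/24\big),&t\le\tau_{en},\\
0,&\tau_{en}\le t\le\tau_{ex},\\
\lambda^{1/2}(t-\tau_{ex})^3/6-\lambda(t-\tau_{ex})^4/24,&t\ge\tau_{ex}.
\end{cases}
$$
The multiplier has density $\lambda$ on the boundary arc and positive jumps at its ends. Set $w_1=\big((1-72\mu)^{5/4}\lambda^{-1/4}-7\big)/180$. Then $w(t)=w_1+\mu t$ on the arc, and
$$w(3)=w_1+3\mu+\lambda^{-3/2}/30 .$$

For $\mu=\pi=0$ we find $\lambda=1$, $w(3)=0$ and the arc $[1,2]$. The form in (A3) is $\|u'\|_2^2+w'(3)^2$, so this stationary point is regular. Set $\psi=w-2x$, which equals $-1/30$ on the arc. Differentiation at this point gives
$$d\lambda=\tfrac{720}{757}\big(\tfrac52d\mu-d\pi\big),\qquad dw(3)=d\lambda+d\pi,$$
$$d\tau_{en}=-18\,d\mu-\tfrac14d\lambda,\qquad d\tau_{ex}=\tfrac12d\lambda,$$
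$$d\psi(t)=\big(t-\tfrac52\big)d\mu-\tfrac1{720}d\lambda\qquad(1\le t\le2).$$
In both directions $(d\mu,d\pi)=(-1,0)$ and $(0,1)$, we have $d\tau_{en}>0>d\tau_{ex}$, $d\psi>0$ on $[1,2]$, and $dw(3)\ne0$.

Now take data as in the theorem, and let $z^{\mu,\pi}$ be the stationary points given by Proposition 2.1. The above derivatives depend continuously on the data. So there are $c_0,C_0>0$, independent of $\kappa$ and of the data, with the following property. For small $\delta>0$, both $\hat z=z^{-\delta,0}$ and $\hat z=z^{0,\delta}$ satisfy
$$
\begin{gathered}
\|\hat z-\bar z\|_\infty\le\tfrac12C_0\delta,\qquad|\hat w(3)-\bar w(3)|\ge2c_0\delta,\\
\hat\psi-\bar\psi\ge2c_0\delta\ \text{ on }[\bar\tau_{en},\bar\tau_{ex}],\\
\hat\tau_{en}-\bar\tau_{en},\ \ \bar\tau_{ex}-\hat\tau_{ex}\in[2c_0\delta,\tfrac12C_0\delta].
\end{gathered}\tag{25}
$$
The constant $M$ and the constants of sections 3 and 4, with $\chi=1$, can also be chosen independent of $\kappa$ and of the data. Moreover, on bounded sets,
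$$r_y=\kappa\cos\psi\,\nabla\psi+O(\kappa^2),\qquad b_y=O(\kappa^2),\qquad\nabla^3K=O(\kappa).\tag{26}$$
Near the arc, $\cos\psi\ge1/2$ and $\partial_\mu\psi\le-c$. Together with the signs of $\tau_{en}'$ and $\tau_{ex}'$, this gives (H1)–(H2).

*Step 2: the induction hypothesis.* We fix $\kappa$ small, then the data, and then $\delta_0=-\mu_0\le\kappa$ small. Set
$$\delta_{k+1}=\tfrac12\big(w_k(3)-\bar w(3)\big)^2 .$$
We prove the following for all $k$.

(a) The iterate $z_k$ is in $\mathcal Z_M$, with total weight at most $9M$. It satisfies $\|z_k-\bar z\|_\infty\le C_0\delta_k$ and $|w_k(3)-\bar w(3)|\ge c_0\delta_k$. On $[\bar\tau_{en},\bar\tau_{ex}]$ we have $\psi_k-\bar\psi\ge c_0\delta_k$.

(b) It has exactly $3^{k+1}-1$ corners. They are convex and lie in $[\bar\tau_{en}+c_0\delta_k,\ \bar\tau_{ex}-c_0\delta_k]$. Each corner $t$ is at distance at least $\delta_k\omega(t)$ from the others.

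For $k=0$ this follows from (25). Assume (a) and (b) for $k$. Write $\delta=\delta_k$ and $\delta'=\delta_{k+1}$, so that $c\delta^2\le\delta'\le C\delta^2$.

*Step 3: convergence.* We compare $z_{k+1}$ with $\hat z=z^{0,\delta'}$. By (26), the first term of $\varrho$ is $O(\kappa\delta^2)$.

For the second term, note that $\bar w(3)=O(\kappa)$ and $\hat w(3)-\bar w(3)=O(\delta^2)$. The linearization of $e^w$ at $w_k(3)$, evaluated at $\hat w(3)$, is therefore
$$e^{\hat w(3)}-\delta'+O\big((\kappa+\delta)\delta^2\big).$$
The term $-\delta'$ is exactly the one added to the final costate of $\hat z$. The perturbation of $\phi$ contributes $O(\kappa^2\delta^2)$. Hence $\varrho\le C\kappa\delta^2$.

By (7) and (26), $|j|\le C\kappa\delta\,\omega^-$, so $\|j\|\le C\kappa\delta$. Lemma 3.4 gives
$$\|z_{k+1}-\hat z\|_\infty+|t_{en}-\hat\tau_{en}|+|t_{ex}-\hat\tau_{ex}|\le C\kappa\delta' .$$
For small $\kappa$, this estimate, (25) and Lemma 3.3 prove (a) for $k+1$. They also show that $t_{en}-\bar\tau_{en}$ and $\bar\tau_{ex}-t_{ex}$ lie in $[c_0\delta',C_0\delta']$.

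*Step 4: splitting.* Let $I=[t_{en},t_{ex}]$. All corners of $z_k$ lie in $I$, at distance at least $c_0\delta/2$ from its ends. With (b) and $\omega^-\le4M$, this gives $d^-\ge c\delta\,\omega^-$. Hence $|j|\le C\kappa d^-\le\theta d^-$.

At these corners, $\Delta\psi\le-c_0\delta/2$. By (26), $R\ge c\kappa\delta$ and $|S|\le C\kappa^2\delta$. So (16) holds.

By Proposition 4.1, $z_{k+1}$ has $3^{k+1}-1$ gaps, $3^{k+1}$ boundary arcs and no touch point. By Lemma 3.4, $t_{en}$ and $t_{ex}$ are convex corners. The number of corners is thus
$$3(3^{k+1}-1)+2=3^{k+2}-1 .$$

The inner corners satisfy $\delta'\omega\le C\delta'd\le d$. They lie within $C\kappa\delta$ of corners of $z_k$. Their distance to $t_{en}$ and $t_{ex}$ is therefore at least $c_0\delta/4\ge4M\delta'$. This proves (b) for $k+1$.

Finally, $c_0\delta_k\le\|z_k-\bar z\|_\infty\le C_0\delta_k$ and $\delta_{k+1}\le C\delta_k^2$, so the convergence is Q-quadratic. ∎

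## 7 Remarks

**Remark 7.1.** Theorem 3.1 of [7] cannot be extended to any class of perturbations that contains the linearizations at the iterates of Theorem 6.1. These perturbations are mild. The residual $\rho$ tends to zero in $W^{1,\infty}$, and the forces $j$ have vanishing total mass. By (9), the density of the multiplier stays uniformly positive on all boundary arcs of the iterates.

**Remark 7.2.** The order of the operations matters in a homotopy method. The algorithm of [7] linearizes the shooting equations, which have $n+4$ unknowns along a regular path. If one linearizes the control problem first, then under (H1)–(H2) the last subproblem has more than $2\cdot3^{N-2}$ junction points. Any solver that returns its exact structure has an output of exponential size in $N$.

**Remark 7.3.** The results concern exact solutions of the subproblems. In Theorem 5.1 the gaps have total length $O(h)$ and height $O(h^4)$, by (13). They do not affect the quadratic error estimate, and we make no claim about the active sets of a fixed discretization.

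**Remark 7.4.** The upper bound uses the form (1) and the coercivity (A3). For a nonlinear constraint function, or a Hamiltonian that is not quadratic in the control, the linearization produces further terms in (9). We do not know the largest growth rate in that setting. By Theorem 6.1 it is at least three.
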